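# Rank Collapse Beyond the Hemisphere: A Threshold of Order 1/d for Directed Attention Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep attention with layer normalization drives tokens to a common direction when they start in an open hemisphere. For general directed masks, this covers $n$ random tokens in dimension $d$ only up to $n\approx2d$. We study longer contexts when attention weights depend on position and layer but not on token content. We prove that **every input collapses with high probability after a shared Gaussian shift of norm $O(\log(nd\tau)/d)$**, where $\tau$ is the mixing time of the masks. This is optimal up to the logarithm: some masks with polynomial mixing time keep an input apart under all shifts of norm $c/d$. As a consequence, independent uniform tokens collapse with high probability for $n$ up to order $d^2/\log^2(d\tau)$, with no symmetry or causality assumption. For $d\ge3$, we also show that almost-sure collapse holds for all mixing mask sequences exactly when $n\le d$. The main proof uses a martingale to bound how much of a shared shift normalization can remove, uniformly in the depth and the number of tokens.

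## 1 Introduction

A Transformer layer replaces each token by a weighted average of the tokens allowed by its mask. Repeated averaging tends to make all representations equal, a phenomenon called rank collapse (Dong et al., 2021). Without normalization, collapse is governed by the mixing of a Markov chain. Layer normalization changes the problem because it enlarges any average in which tokens nearly cancel.

Wu et al. (2024) prove that normalized attention with orthogonal value matrices collapses under every strongly connected mask, provided that $n\le d$ and the input has full rank. This hypothesis places the tokens in an open hemisphere. For independent uniform tokens, the probability of lying in a hemisphere tends to zero once $n\ge(2+\varepsilon)d$ (Wendel, 1962). Outside a hemisphere, collapse is known for symmetric interactions (Markdahl et al., 2018) and for causal attention (Karagodin et al., 2024). It can fail for directed interactions in dimensions two and three (Sidorenko and Thunberg, 2026). These results leave a basic question open: *under an arbitrary directed mask, does rank collapse persist when there are more tokens than dimensions?*

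**Our contributions.** We study this question for the dynamics

$$
x_i(t)=\mathsf N\Big(\sum_{j=1}^nA_t(i,j)\,x_j(t-1)\Big),\qquad \mathsf N(y)=\frac{y}{|y|},\tag{1}
$$

where $A_1,A_2,\dots$ are prescribed nonnegative row-stochastic matrices. They can encode any masks and positional biases. Residual connections are absorbed into their diagonals. An orthogonal value matrix applied to the whole sum only rotates the trajectory.

1. **Collapse after a small shared shift.** For arbitrary inputs, a Gaussian shift of norm $C\log(nd\tau)/d$ causes collapse with high probability. Hemisphere arguments need norm at least $d^{-1/2}$ in the worst case. For independent uniform tokens, we extend the guaranteed context length from $2d$ to nearly $d^2$.

2. **A lower bound that matches up to the logarithm.** With $2d+2$ tokens and mixing time $O(d^6)$, an input can withstand every shift of norm $c/d$.

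3. **The exact range of almost-sure collapse.** In every dimension $d\ge3$, some periodic sequence of positive matrices prevents an open set of inputs with $d+1$ tokens from collapsing.

## 2 Rank Collapse under Directed Masks

We call $(A_t)$ a *schedule*. A trajectory *collapses* if $\max_{i,j}|x_i(t)-x_j(t)|\to0$. We let $\mathsf N(0)$ be an arbitrary unit vector; no result depends on this choice. The letters $c,c_0,C$ denote positive absolute constants.

**Assumption 2.1 (Mixing).** There is an integer $\tau\ge1$ such that, for every $t\ge0$, any two rows of $A_{t+\tau}\cdots A_{t+1}$ have total variation distance at most $1/2$.

This assumption concerns only the linear network without normalization. It holds for some $\tau$ whenever the mask is fixed and strongly connected, has self-loops, and has its nonzero weights bounded below.

### 2.1 Collapse after a Small Perturbation

**Theorem 2.2 (A shared shift causes collapse).** *Suppose Assumption 2.1 holds. Let $y_1,\dots,y_n\in\mathbb R^d$ satisfy $|y_i|\le1$, let $0<s\le1$, and set*

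$$
x_i(0)=\mathsf N(y_i+z),\qquad z\sim\mathcal N\Big(0,\frac{s^2}{d}I\Big),\qquad T=\tau\Big\lceil\frac{102}{s}\log\frac{102}{s}\Big\rceil .
$$

*With probability at least $1-3nTe^{-csd}$, there is a unit vector $x_\infty$ such that*

$$
\max_i|x_i(t)-x_\infty|\le(3/4)^{\lfloor(t-T)/\tau\rfloor}\qquad\text{for all }t\ge T.\tag{2}
$$

The schedule may be designed with full knowledge of the $y_i$; only $z$ is hidden from it. The shift has norm about $s$, and the failure probability is small once $s\ge C\log(nd\tau)/d$.

The shifted tokens need not lie in a hemisphere. For example, the convex hull of the points $\pm e_i+z$ contains the origin whenever $|z|\le d^{-1/2}$. The proof is given in Appendices C.1–C.3.

Independent noise contains a shared shift, namely its sample mean.

**Corollary 2.3 (Independent noise and random tokens).** *Suppose Assumption 2.1 holds. Let $x_i(0)=\mathsf N(y_i+\zeta_i)$, where $|y_i|\le1$ and the $\zeta_i\sim\mathcal N(0,\sigma^2I/d)$ are independent, with $0<\sigma\le1$. Put $s=\sigma/(3\sqrt n)$ and define $T$ as above. Then (2) holds with probability at least $1-4nTe^{-csd}$.*

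*In particular, for independent uniform tokens, (2) holds with $T=O(\tau\sqrt n\log(2n))$. For a suitable absolute constant $C$, its probability tends to one as $d\to\infty$ whenever*

$$
n\le\frac{d^2}{C\log^2(d\tau)} .
$$

For a fixed matrix, we can also bound the total disagreement over all layers.

**Corollary 2.4 (Total disagreement).** *Suppose in addition that $A_t=A$ has a stationary distribution $\pi$, and that for some $\gamma>0$ we have $\operatorname{Var}_\pi(Af)\le(1-\gamma)\operatorname{Var}_\pi(f)$ for all $f\in\mathbb R^n$. With the probability stated in Theorem 2.2 or Corollary 2.3, respectively,*

$$
\sum_{t\ge0}\Big(1-\Big|\sum_i\pi_ix_i(t)\Big|^2\Big)\le\frac2\gamma\log\frac{77}{s}.
$$

For uniform tokens, the disagreement therefore exceeds $\varepsilon$ in only $O(\log(2n)/(\gamma\varepsilon))$ layers. Both corollaries are proved in Appendix C.4.

### 2.2 Masks That Prevent Collapse

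We next show that the scale $1/d$ is necessary.

**Theorem 2.5 (Resistance to shifts of order $1/d$).** *For every $d\ge2$ and $n\ge2d+2$, there are unit vectors $y_1,\dots,y_n$ and a periodic schedule with $\tau\le Cd^6$ that have the following property. For every $z$ with $|z|\le c_0/d$, the trajectory from $x_i(0)=\mathsf N(y_i+z)$ contains two tokens at distance at least $1$ in every layer.*

For a Gaussian shift with $s\le c_0/(2d)$, this input collapses with probability at most $e^{-d/2}$. Thus, over inputs and schedules with $n$ and $\tau$ polynomial in $d$, the shift needed to guarantee collapse lies between $\Omega(1/d)$ and $O(\log d/d)$. The construction appears in Appendix C.5.

Finally, the exceptional event in Corollary 2.3 can have positive probability as soon as $n>d$.

**Theorem 2.6 (Exact threshold for almost-sure collapse).** *Let $d\ge3$.*

1. *If $n\le d$, almost every input collapses under every schedule satisfying Assumption 2.1.*
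2. *If $n\ge d+1$, there are a periodic schedule with strictly positive entries and a nonempty open set of inputs that do not collapse.*

Part 1 is the known hemisphere argument. Part 2 shows that its dimension restriction is exact, even when every token attends to every other token in every layer. The proof is given in Appendix C.6.

## 3 Conclusions

For content-independent attention, almost-sure collapse under all mixing schedules ends at $n=d$. In high dimension, however, the inputs that escape collapse are fragile. A shared random shift of order $1/d$, up to a logarithm, makes them collapse, and no smaller order suffices. Random tokens consequently collapse at nearly quadratic context length under every polynomially mixing schedule.

## A Discussion and Future Work

Our collapse theorem requires weights that do not depend on token content. The hemisphere theorem of Wu et al. (2024) also allows bounded query and key matrices. Such matrices add terms to the Jacobian that need not be contractive, and our proof does not cover them.

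Three quantitative questions remain.

- The two bounds on the shared shift differ by a logarithm.
- We do not claim that $d^2$ is the threshold for independent uniform tokens. Corollary 2.3 uses only the randomness of their mean.
- Theorem 2.6 uses layer-dependent matrices. It does not determine the smallest counterexample with a single fixed matrix.

We have not optimized the absolute constants.

## B Related Work

**Rank collapse.** Dong et al. (2021) study pure attention without normalization. Geshkovski et al. (2025) prove exponential clustering from a hemisphere in continuous time and combine it with Wendel's theorem. Wu et al. (2024, Theorem 2) treat discrete layers and strongly connected masks, and theirs is the closest positive result to ours. Karagodin et al. (2024) use the triangular structure of causal attention to handle almost every input.

**Consensus on spheres.** Symmetric interactions define a gradient flow, whose landscape yields almost-global consensus for $d\ge3$ (Markdahl et al., 2018; Criscitiello et al., 2024). Thunberg and Sidorenko (2026) study iteration (1) with a fixed matrix and obtain related results for suitable symmetric weights. Sidorenko and Thunberg (2026) construct attracting rotations for fixed directed matrices when $d=2,\ n\ge3$ and when $d=3,\ n\ge6$. Our counterexamples use periodic schedules. They attain the minimum number of tokens (Theorem 2.6) and nearly optimal robustness (Theorem 2.5).

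**Techniques.** Our change of variables is a Doob transform, and Lemma C.1 uses Dobrushin's (1956) contraction coefficient. Dividing a perturbation by a positive solution resembles the maximum principle of Jäger and Kaul (1979) for harmonic maps, developed through martingales by Kendall (1990). Those arguments confine the image to a hemisphere. We instead keep the positive solution bounded by Gaussian integration by parts (Stein, 1981).

## C Supplementary Proofs

We write $P_x=I-xx^\top$ for a unit vector $x$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### C.1 An Averaging Representation

Set $m_i(0)=y_i+z$. As long as the previous vectors are nonzero, define $h_j(t-1)=1/|m_j(t-1)|$ and

$$
Q_t(i,j)=\frac{A_t(i,j)h_j(t-1)}{\sum_kA_t(i,k)h_k(t-1)},\qquad m_i(t)=\sum_jQ_t(i,j)m_j(t-1).
$$

By induction,

$$
m_i(t)=\frac{\sum_jA_t(i,j)x_j(t-1)}{\sum_jA_t(i,j)h_j(t-1)},\qquad x_i(t)=\mathsf N(m_i(t)).\tag{3}
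$$

Each $Q_t$ is stochastic, so the convex hulls of $\{m_i(t)\}_i$ are nested. Let $D(t)$ denote the diameter of the hull in layer $t$.

**Lemma C.1 (Contraction away from the origin).** *If $0<\rho_-\le|m_i(r)|\le\rho_+$ for all $i$ and all $t\le r\le t+\tau$, then*

$$
D(t+\tau)\le\Big(1-\frac{\rho_-}{2\rho_+}\Big)D(t).
$$

*Proof.* The numerator in (3) has norm at most one. Hence $\sum_kA_r(i,k)h_k(r-1)\le h_i(r)$, and

$$
Q_r(i,j)\ge A_r(i,j)\frac{h_j(r-1)}{h_i(r)}.
$$

The ratios telescope along paths, so entrywise

$$
Q_{t+\tau}\cdots Q_{t+1}\ge\frac{\rho_-}{\rho_+}A_{t+\tau}\cdots A_{t+1}.
$$

Any two rows on the left therefore share mass at least $\rho_-/(2\rho_+)$. This shared mass cancels in the difference of the corresponding averages. ∎

To prove collapse, it now suffices to keep the $m_i(t)$ away from zero for a finite time.

### C.2 The Response to a Shared Shift

Call $v=(i,t)$ a *node*, and write $m_v,h_v,x_v$ for its variables. For $w=(j,t-1)$, put $Q_{vw}=Q_t(i,j)$, and let $\mathbb E_v$ denote the average over $w$ with these weights. Taking derivatives in $z$, define

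$$
\Xi_v=\frac{D_zx_v}{h_v},\qquad g_v=\nabla_z\log h_v,\qquad\bar\Xi_v=\mathbb E_v\Xi_w,\qquad\bar g_v=\mathbb E_vg_w .
$$

In layer zero, $\Xi_v=P_{x_v}$ and $g_v=-h_vx_v$. In later layers, differentiating (3) gives

$$
D_zm_v=\bar\Xi_v-m_v\bar g_v^\top,\qquad\Xi_v=P_{x_v}\bar\Xi_v,\qquad g_v=\bar g_v-h_v\bar\Xi_v^\top x_v.\tag{4}
$$

The first identity holds even if $m_v=0$.

Each projection in (4) can reduce the trace by as much as one. The next lemma bounds the total loss, regardless of the number of layers.

**Lemma C.2 (Bounded loss of trace).** *Let $H\ge1$, and suppose that $1/H\le|m_v|\le4$ for all nodes in layers $0,\dots,t$. Then all these nodes satisfy*

$$
\|\Xi_v\|\le1,\qquad\operatorname{tr}\Xi_v\ge d-1-96H,\qquad|g_v|\le97H^2 .
$$

*Proof.* The first bound follows from (4) by induction.

For a node $v$ outside layer zero, put $k_v=|\bar\Xi_v^\top x_v|$. Run the Markov chain with transitions $Q$ from $v$ down to layer zero. Let $K_v$ be the expected sum of $k$ over the visited nodes outside layer zero. By (4),

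$$
\operatorname{tr}\Xi_v\ge d-1-K_v,\qquad|g_v|\le H+HK_v.\tag{5}
$$

It remains to prove $K_v\le96H$.

*A one-step bound.* Put $\eta_w=h_v(m_w-m_v)$, so that $\mathbb E_v\eta_w=0$. The vector $x_v+\eta_w=h_vm_w$ is parallel to $x_w$, and $\Xi_w^\top x_w=0$. Consequently,

$$
\bar\Xi_v^\top x_v=-\mathbb E_v\big[\Xi_w^\top\eta_w\big]=-\mathbb E_v\big[(\Xi_w-\Xi_v)^\top\eta_w\big].
$$

Let $\ell(a)=a^2/(1+a)$. For $a\ge0$ and $0\le b\le2$,

$$
ab=\frac{a}{1+a}\,b+\ell(a)b\le3\ell(a)+\frac{b^2}4 .
$$

Taking $a=|\eta_w|$ and $b=\|\Xi_w-\Xi_v\|$ yields

$$
k_v\le3\,\mathbb E_v\ell(|\eta_w|)+\tfrac14\mathbb E_v\|\Xi_w-\Xi_v\|_F^2.\tag{6}
$$

We bound both terms by quantities that telescope along the chain.

*The first term.* Let $F(m)=2H|m|-\log|m|$, and set

$$
\rho=h_v|m_w|,\qquad\alpha=h_v\langle x_v,m_w\rangle .
$$

Then $\mathbb E_v\alpha=1$, $\alpha\le\rho\le1+|\eta_w|$, and $|\eta_w|^2=(\rho-1)^2+2(\rho-\alpha)$. We use $H|m_v|\ge1$ and the elementary inequality

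$$
\rho-1-\log\rho\ge\frac{(\rho-1)^2}{2\max(1,\rho)} .
$$

Together these give

$$
\begin{aligned}
\mathbb E_vF(m_w)-F(m_v)
&=(2H|m_v|-1)\,\mathbb E_v(\rho-\alpha)+\mathbb E_v(\rho-1-\log\rho)\\
&\ge\tfrac12\mathbb E_v\ell(|\eta_w|).
\end{aligned}\tag{7}
$$

On $1/H\le|m|\le4$, the function $F$ increases with $|m|$ and has oscillation at most $8H$.

*The second term.* Since $\Xi_v=P_{x_v}\bar\Xi_v$, we have $\langle\bar\Xi_v,\Xi_v\rangle_F=\|\Xi_v\|_F^2$. Thus

$$
\mathbb E_v\|\Xi_w-\Xi_v\|_F^2=\mathbb E_v\|\Xi_w\|_F^2-\|\Xi_v\|_F^2.\tag{8}
$$

*Summation.* Summing (6) along the chain and applying (7) and (8) gives

$$
K_v\le48H+\tfrac14\big(d-1-\|\Xi_v\|_F^2\big).
$$

Expanding $\|\Xi_v-P_{x_v}\|_F^2\ge0$ and using (5) shows that

$$
d-1-\|\Xi_v\|_F^2\le2(d-1-\operatorname{tr}\Xi_v)\le2K_v .
$$

Hence $K_v\le48H+K_v/2$, as required. ∎

### C.3 Proof of Theorem 2.2

Set

$$
H=\frac{45}s,\qquad p=\frac{d}{9000H}=csd,\qquad c=\frac1{405000}.
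$$

If $p<1$, the probability bound is vacuous. Assume $p\ge1$, which implies $1+96H+p\le d/2$.

**Step 1: a cutoff on earlier layers.** Fix a node $v$. Let $\Gamma(z)$ be the maximum of $h_w$ over all nodes in strictly earlier layers, with $\Gamma=\infty$ if one of their vectors vanishes. Define

$$
\psi=\max\Big\{0,\ \min\big\{1,\ \log(H/\Gamma),\ 3-|z|\big\}\Big\}.
$$

For $v$ in layer zero, omit the logarithmic term.

The set $\{\Gamma\le H,\ |z|\le3\}$ is compact. On a neighborhood of it, $m_v$ and all earlier variables are smooth. On the set itself, all these vectors have norm at most $4$, so Lemma C.2 applies to the earlier layers. Hence $\psi$ is Lipschitz, with $|\nabla\psi|\le97H^2$ almost everywhere.

By (4), the matrix $J=D_zm_v$ satisfies

$$
\operatorname{tr}J\ge d-1-96H-97H^2|m_v|,\qquad\|J\|\le1+97H^2|m_v|\tag{9}
$$

on the support of $\psi$. These bounds also hold in layer zero, where $J=I$.

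**Step 2: a negative moment.** For $\varepsilon>0$, put

$$
\varphi=(|m_v|^2+\varepsilon^2)^{-1/2},\qquad W=\psi\varphi,\qquad Y=W^pm_v,
$$

with $W$ and $Y$ extended by zero where $\psi=0$. The field $Y$ is Lipschitz and compactly supported. Almost everywhere on $\{\psi>0\}$,

$$
\operatorname{div}Y=W^p\big(\operatorname{tr}J-p\varphi^2m_v^\top Jm_v\big)+pW^{p-1}\varphi\langle m_v,\nabla\psi\rangle .
$$

Since $\varphi|m_v|\le1$ and $\psi\le1$, (9) gives

$$
\begin{aligned}
\operatorname{div}Y&\ge(d-1-96H-p)W^p-97H^2(1+2p)W^{p-1}\\
&\ge\tfrac d2W^p-291pH^2W^{p-1}.
\end{aligned}
$$

This inequality also holds almost everywhere on $\{\psi=0\}$. Gaussian integration by parts gives

$$
\mathbb E\operatorname{div}Y=\frac d{s^2}\mathbb E\langle z,Y\rangle\le\frac d{s^2}\mathbb E\big[|z|W^{p-1}\big].
$$

Moreover, $(\mathbb E|z|^p)^{1/p}\le s\sqrt{1+p/d}\le3s/2$. Hölder's inequality therefore yields

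$$
(\mathbb EW^p)^{1/p}\le\frac{582pH^2}{d}+\frac3s\le\frac{2H}{15}\le\frac H{e^2}.
$$

Applying Markov's inequality and letting $\varepsilon\downarrow0$, we obtain

$$
\mathbb P\big(\psi=1,\ |m_v|<e/H\big)\le e^{-p}.\tag{10}
$$

**Step 3: all nodes through layer $T$.** Suppose that $|z|\le2$ and that some node has $|m_v|<e/H$. A node of this kind in the earliest possible layer has $\psi=1$. Also $\mathbb P(|z|>2)\le e^{-d/2}$.

Put $\mu=s/17\le e/H$. By (10) and a union bound, with probability at least $1-3nTe^{-p}$,

$$
\mu\le|m_i(t)|\le3\qquad\text{for all }i\text{ and }t\le T.
$$

**Step 4: contraction.** Work on this event. Since $D(0)\le2$ and $6/\mu=102/s$, Lemma C.1 gives

$$
D(T)\le2\exp\Big(-\frac{\mu T}{6\tau}\Big)\le\frac\mu3 .
$$

Let $\rho=|m_1(T)|\ge\mu$. The hulls are nested, so all later vectors have norms in $[2\rho/3,4\rho/3]$. Lemma C.1 now contracts the diameter by a factor $3/4$ every $\tau$ layers.

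The hulls thus shrink to a point $m_\infty$ with $|m_\infty|\ge2\mu/3$. For $x_\infty=\mathsf N(m_\infty)$ and $t\ge T$,

$$
|x_i(t)-x_\infty|\le\frac{2D(t)}{|m_\infty|}\le(3/4)^{\lfloor(t-T)/\tau\rfloor}.
$$

This proves (2). We also record that, on the same event,

$$
2\mu/3\le|m_i(t)|\le3\qquad\text{for all }i\text{ and }t\ge0.\tag{11}
$$

∎

### C.4 Proofs of Corollaries 2.3 and 2.4

*Proof of Corollary 2.3.* The mean $\bar\zeta$ has law $\mathcal N(0,\sigma^2I/(nd))$ and is independent of $(\zeta_i-\bar\zeta)_i$. Except with probability $ne^{-d/2}$, all these deviations have norm at most $2$.

Condition on such deviations, and apply Theorem 2.2 to the inputs $(y_i+\zeta_i-\bar\zeta)/3$ and the shift $\bar\zeta/3$. Uniform tokens are the case $y_i=0$, $\sigma=1$. ∎

*Proof of Corollary 2.4.* Put $a_i(t)=\sum_jA(i,j)x_j(t)$ and $V(t)=1-|\sum_i\pi_ix_i(t)|^2$. Equation (3), Jensen's inequality, and $-\log a\ge(1-a^2)/2$ give

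$$
\log h_i(t+1)\ge\sum_jA(i,j)\log h_j(t)+\tfrac12\big(1-|a_i(t)|^2\big).
$$

The families $(a_i(t))_i$ and $(x_i(t))_i$ have the same $\pi$-mean. Applying the variance assumption to each coordinate therefore gives

$$
\sum_i\pi_i\big(1-|a_i(t)|^2\big)\ge\gamma V(t).
$$

Hence $\sum_i\pi_i\log h_i(t)$ increases by at least $\gamma V(t)/2$ at each step. By (11), its total increase is at most $\log(9/(2\mu))\le\log(77/s)$. ∎

### C.5 Proof of Theorem 2.5

One layer can replace any set of tokens by normalized nonnegative combinations of the current tokens. To do so, rescale the corresponding rows to sum to one and use identity rows elsewhere.

We use $2d$ tokens $x_i^\pm$ and two scratch tokens. Any remaining tokens are idle until Step 4. Define

$$
\Delta_i=x_i^++x_i^-,\qquad f_i=\mathsf N(x_i^+-x_i^-).
$$

Call a state *$(a,b)$-regular* if $|\Delta_i|\le a$ for all $i$ and $|\langle f_i,f_k\rangle|\le b$ for all $i\ne k$. Let $\delta=c_1/d$, with $c_1$ a small absolute constant. We construct a period that preserves $(\delta,\delta^2)$-regularity. Implied constants do not depend on $d$, $c_1$, or the parameter $\varepsilon$ below.

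**An approximate projection.** Let $v,w$ be unit vectors, let $0<\varepsilon\le1$, and suppose $\rho_\pm=|w\pm\varepsilon v|>0$. Since $\rho_+^2-\rho_-^2=4\varepsilon\langle v,w\rangle$,

$$
\mathsf N(w+\varepsilon v)+\mathsf N(-w+\varepsilon v)=\lambda(I-\theta ww^\top)v,\tag{12}
$$

where

$$
\lambda=\varepsilon(\rho_+^{-1}+\rho_-^{-1})\ge\varepsilon,\qquad\theta=\frac4{(\rho_++\rho_-)^2}\in\Big[\frac1{1+\varepsilon^2},1\Big].
$$

**Step 1: reversing a defect.** Suppose the state is $(\delta,\delta/d)$-regular. The Gram matrix of the $f_k$ is within $\delta$ of $I$ in operator norm. Polar decomposition gives an orthonormal basis $(e_k)$ with $|f_k-e_k|\le\delta$. Thus $x_k^\pm=\pm e_k+O(\delta)$.

Fix $i$, and suppose $\Delta_i\ne0$. Load $v=\mathsf N(\Delta_i)$ into a scratch token. Since $v\perp f_i$, we have $|\langle v,e_i\rangle|\le\delta$. For each $k\ne i$, apply (12) to the current scratch vector with the following four choices of $w$, normalizing after each:

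$$
e_i,\qquad\tfrac12(e_i+\sqrt3e_k),\qquad\tfrac12(-e_i+\sqrt3e_k),\qquad e_i .
$$

Take $\varepsilon\le1/10$, and implement $\pm w$ by the corresponding nonnegative combinations of $x_i^\pm,x_k^\pm$. The coefficients do not depend on the state. Each application takes two layers and maps a unit vector $u$ to

$$
\mathsf N\big((I-\theta ww^\top)u+O(\delta/\varepsilon)\big).
$$

The matrices are contractions. If $d\delta/\varepsilon$ is small, the final output is therefore

$$
\mathsf N\big(Lv+O(d\delta/\varepsilon)\big),\tag{13}
$$

where $L$ is the product of the $4(d-1)$ matrices.

If all $\theta$ equal one, the four projections for index $k$ send $e_i$ to $0$ and $e_k$ to $-e_k/8$, and they fix the other basis vectors. The actual block differs from this map only on $\operatorname{span}(e_i,e_k)$, by at most $4\varepsilon^2$ in norm.

Let $a_r$ be the $e_i$-coordinate after $r$ blocks of $L$ have acted on $v$, and let $k_r$ be the index of block $r$. Then

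$$
|a_r|\le4\varepsilon^2(|a_{r-1}|+|v_{k_r}|),\qquad
\big|(Lv)_{k_r}+\tfrac18v_{k_r}\big|\le4\varepsilon^2(|a_{r-1}|+|v_{k_r}|).
$$

Taking $\ell^2$ norms over $r$ gives $Lv=-v/8+O(\varepsilon^2+\delta)$.

Choose $\varepsilon$ small and then $c_1$ small. The argument of $\mathsf N$ in (13) is then nonzero, which also rules out a zero at any intermediate normalization. The output $u$ satisfies

$$
|u+\mathsf N(\Delta_i)|\le1/4.\tag{14}
$$

This routine takes $O(d)$ layers.

**Step 2: shrinking the defects.** Suppose $|\Delta_i|\le b\le\delta$. Run Step 1, and then update

$$
x_i^\pm\leftarrow\mathsf N(x_i^\pm+bu/4).
$$

The new defect is

$$
\Delta_i+\tfrac b4\big(P_{x_i^+}+P_{x_i^-}\big)u+O(b^2).
$$

If $\Delta_i\ne0$, then $\langle x_i^\pm,\mathsf N(\Delta_i)\rangle=|\Delta_i|/2$. By (14), the new defect has norm at most

$$
\big||\Delta_i|-b/2\big|+b/8+O(b^2)\le3b/4 .
$$

If $\Delta_i=0$, the bound $3b/4$ holds for any unit vector $u$. In both cases $f_i$ moves by $O(b^2)$, because $\|P_{x_i^+}-P_{x_i^-}\|=O(b)$.

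Start from a $(\delta,\delta^2)$-regular state. For each $i$, perform this update with $b=\delta(3/4)^r$ for $r=0,\dots,M-1$. Each $f_i$ moves by $O(\delta^2)$ in total. The state thus stays $(\delta,C_1\delta^2)$-regular for an absolute constant $C_1$, and Step 1 remains applicable if $C_1c_1\le1$. At the end, all defects have norm at most $\delta(3/4)^M$.

**Step 3: restoring orthogonality.** For a pair $i<k$, update

$$
x_i^\pm\leftarrow\mathsf N\big(\mathsf N(x_k^++x_i^\pm)+\mathsf N(x_k^-+x_i^\pm)\big).
$$

First suppose that all defects are zero. They then remain zero. By (12) with $\varepsilon=1$,

$$
f_i\leftarrow\mathsf N(f_i-\theta\langle f_i,f_k\rangle f_k),\qquad\theta\in[1/2,1].
$$

Suppose all off-diagonal inner products are $O(g)$. Up to an error $O(g^2)$, this update at least halves $|\langle f_i,f_k\rangle|$ and preserves the other inner products.

In a sweep over all pairs, each inner product is affected at most $2d$ times. When $dg$ is small, a sweep therefore reduces the bound $g$ to

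$$
g/2+O(dg^2)\le3g/4 .
$$

A constant number of sweeps reduces $C_1\delta^2$ to $\delta^2/4$.

These sweeps use $O(d^2)$ layers. Near the trajectory just described, each layer is $O(1)$-Lipschitz in the maximum norm over tokens. Now compare the actual state after Step 2 with the exact state $(\pm f_i)$. If $M$ is a large enough multiple of $d^2$, the actual trajectory stays close to the exact one and ends $(\delta/2,\delta^2/2)$-regular.

**Step 4: mixing.** Finish the period with the matrix

$$
(1-\kappa)I+\frac\kappa n\mathbf 1\mathbf 1^\top,\qquad\kappa=c_2\delta^2 .
$$

Every token moves by $O(\kappa)$. For a small constant $c_2$, the state is again $(\delta,\delta^2)$-regular.

The period has length $O(d^2M)=O(d^4)$. Its last matrix contracts total variation by a factor $1-\kappa$, and no stochastic matrix expands it. Hence $\tau=O(d^4/\kappa)=O(d^6)$.

Finally, take the vectors $y$ to be the signed standard basis vectors $\pm e_i$, with arbitrary unit vectors for the other tokens. After a shift by $z$, we have $\Delta_i=O(|z|)$ and $f_i=e_i+O(|z|^2)$. The initial state is thus $(\delta,\delta^2)$-regular for $|z|\le c_0/d$, with $c_0$ small. The tokens $x_1^\pm$ then stay nearly antipodal in every layer. ∎

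### C.6 Proof of Theorem 2.6

For part 1, almost every input is linearly independent, so its convex hull misses the origin. Taking $m_i(0)=x_i(0)$, Lemma C.1 applies with fixed $\rho_\pm$ at all times.

For part 2, we first construct an attracting periodic state with tokens $x_0,x_1,\dots,x_d$.

**Base configuration.** Place $x_j$ at

$$
u_j=\mathsf N\Big(\frac{\mathbf 1}{2d}-e_j\Big),\qquad1\le j\le d .
$$

These vectors form a basis. Let $S$ be the open subset of the sphere consisting of unit vectors $-\sum_jc_ju_j$ with all $c_j>0$. It contains $e_1,\dots,e_d$, because

$$
e_i=\Big(e_i-\frac{\mathbf 1}{2d}\Big)+\frac1d\sum_j\Big(e_j-\frac{\mathbf 1}{2d}\Big).
$$

Token $x_0$ starts at $e_d$, and its base position will always lie in $S$.

When this position is $y$, write a tangent perturbation uniquely as

$$
\delta x_j=Eu_j\quad(j\ge1),\qquad\delta x_0=Ey+\xi .
$$

The quadratic form $q(w)=\langle w,Ew\rangle$ belongs to the space $\mathcal Q$ of forms vanishing at every $u_j$. Infinitesimal rotations are exactly the perturbations with $q=0$ and $\xi=0$.

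**Moves.** Given $y,y'\in S$ and a sufficiently large $a$, write $y'-ay=\sum_jb_ju_j$ with all $b_j>0$. The layer

$$
x_0\leftarrow\mathsf N\Big(ax_0+\sum_jb_jx_j\Big)
$$

moves the base position to $y'$. Its derivative fixes $E$ and sends

$$
\xi\longmapsto aP_{y'}\xi-q(y')y'.\tag{15}
$$

A *reset* moves successively to $e_1,\dots,e_d$. Since $P_{e_d}\cdots P_{e_1}=0$, it erases the previous value of $\xi$.

A *routine* is a reset followed by finitely many moves. It ends with $\xi=Lq$, where the linear map $L:\mathcal Q\to\mathbb R^d$ does not depend on the starting position.

**Lemma C.3 (Arbitrary linear feedback).** *Every linear map $\mathcal Q\to\mathbb R^d$ is a finite nonnegative combination of maps produced by routines.*

*Proof.* Let $\mathcal K$ be the closed convex cone generated by these maps. Appending a move to $y$, dividing (15) by $a$, and letting $a\to\infty$ shows that $P_y\mathcal K\subseteq\mathcal K$ for every $y\in S$.

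Products of projections along finer and finer subdivisions of a geodesic converge to parallel transport. Fix $y\in S$ and a two-plane in $y^\perp$. In the corresponding great two-sphere, choose a small geodesic triangle inside $S$ with vertex $y$ and area $\pi/k$, for a large integer $k$. Transporting around it $k$ times negates the chosen plane and fixes its orthogonal complement in $y^\perp$.

It follows that $RP_y$ preserves $\mathcal K$ for every diagonal sign matrix $R$ of determinant one, in a fixed orthonormal basis of $y^\perp$. Since $d-1\ge2$, these matrices sum to zero. Summing over $R\ne I$ shows that $-P_y$ also preserves $\mathcal K$.

The matrices $P_y$, $y\in S$, span all symmetric matrices, because $S$ is open and $\sum_iP_{e_i}=(d-1)I$. Hence every symmetric matrix preserves $\mathcal K$.

Cancelling the first term in (15) now shows that $q\mapsto-q(y)y$ belongs to $\mathcal K$. So does $q\mapsto q(y)w$, for every $w\in\mathbb R^d$. Evaluations at points of $S$ span the dual of $\mathcal Q$, so $\mathcal K$ is the whole space. Finally, a dense convex subset of a finite-dimensional space equals that space, so no closure is needed. ∎

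**Stabilization.** After a routine ending at $y=-\sum_kc_ku_k$, apply

$$
x_j\leftarrow\mathsf N\Big(x_j+\lambda\Big(x_0+\sum_kc_kx_k\Big)\Big),\qquad\lambda\ge0.\tag{16}
$$

This fixes the base configuration and adds $\lambda P_{u_j}Lq$ to $\delta x_j$.

Let $E_{\rm sym}=(E+E^\top)/2$, which is determined by $q$. Lemma C.3 provides routines and coefficients $\lambda_{jr}\ge0$ such that

$$
\sum_r\lambda_{jr}L_{jr}q=-E_{\rm sym}u_j\qquad\text{for all }q\in\mathcal Q .
$$

The right side is orthogonal to $u_j$. Run all these routines, following each by (16) with $\lambda=\kappa\lambda_{jr}$, and end with a reset.

The resulting period map $\Phi$ fixes the base configuration. Its derivative sends $E$ to $E-\kappa E_{\rm sym}$, up to a term of order $\kappa^2$ that is linear in $q$. Thus

$$
q\longmapsto\big((1-\kappa)I+O(\kappa^2)\big)q,
$$

and the final $\xi$ depends only on $q$. For small $\kappa>0$, the derivative has spectral radius less than one modulo infinitesimal rotations.

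The map $\Phi$ commutes with orthogonal transformations, so the orbit $\mathcal O$ of the base configuration is a compact manifold of fixed points. By the spectral bound, some iterate $\Phi^k$ at least halves the distance to $\mathcal O$ near $\mathcal O$. Choose a small tubular neighborhood $U$ with $\Phi^k(\overline U)\subset U$, on which $|x_1-x_2|$ is bounded away from zero.

Add $n-d-1$ idle tokens, and replace each matrix $A$ in the period by

$$
(1-\varepsilon)A+\frac\varepsilon n\mathbf 1\mathbf 1^\top .
$$

All normalizations along the base trajectory are nonsingular. Over $k$ periods, this replacement therefore changes the first $d+1$ tokens by $O(\varepsilon)$, uniformly over $\overline U$ and over the positions of the extra tokens.

For small $\varepsilon>0$, the first $d+1$ tokens still return to $U$ every $k$ periods. All matrices are now strictly positive, and no input whose first $d+1$ tokens lie in $U$ collapses. ∎
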